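# A Short Proof of the Optimality of the Fee and Waiting Tax Mechanism for Blockchain Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Fang, Cheung, Cai, and Huang showed that a Fee and Waiting Tax (FWT) mechanism can make blockchain users pay the miners' full storage costs at no loss of social welfare. Their model has two user types, two fee levels, Poisson transactions and blocks, at most one transaction per block, linear waiting costs, and miners with equal storage costs. Their derivation first solves the users' game in closed form for general fees and taxes. We give a short proof of the same theorem, with the same fees and taxes and for the full parameter range, that omits this step. A tangent-line inequality bounds the welfare of every mechanism. The monotonicity of one marginal cost function then shows that the FWT mechanism attains the bound. The argument also shows that, under this mechanism, the users' pure-strategy Nash equilibrium is unique, so no symmetry assumption or selection among users' equilibria is needed.

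## Nomenclature

| Symbol | Meaning |
|---|---|
| $M$; $N_H,N_L,N$ | Numbers of miners; of type-$H$, type-$L$, and all users |
| $\mu,\ \gamma$ | Block rate; waiting cost per unit time |
| $\bar s,\ C_s$ | Mean transaction size; one miner's storage cost per byte |
| $c=M\bar sC_s$ | Mean cost of storing a transaction at all miners |
| $\overline\rho,\ \underline\rho$ | High and low fee-per-byte |
| $R_n,\ q_n,\ h_n=R_n-q_n$ | User $n$'s utility, total tax, and net utility per transaction |
| $\lambda_{n1},\ \lambda_{n2},\ x_n$ | User $n$'s high-fee, low-fee, and total rates |
| $X_1,\ X$ | High-fee rate and total rate of all users |
| $g_n,\ G$ | User $n$'s target rate; sum of the target rates |
| $u_n,\ sw$ | User $n$'s payoff; social welfare |

## I. Introduction

A blockchain transaction pays a fee to one miner, but every miner has to store it. It also delays the transactions of other users. Neither the sender nor the miner who accepts it bears these costs in full.

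Liu *et al.* [1] addressed both externalities with the FWT mechanism, which combines a menu of two fees with payments between users. Their main result [1, Theorem 3 and Proposition 2] gives explicit fees and taxes that maximize social welfare subject to fees covering storage costs. It also shows that this constraint causes no welfare loss.

They reach the result by backward induction. Most of the algebra lies in the middle stage, where they compute the users' symmetric equilibrium as a piecewise function of the fees and taxes, with nested square roots. The final mechanism is much simpler than these intermediate formulas, which raises two questions:

- (i) *Can optimality be proved without solving the users' game for general fees and taxes?*
- (ii) *Does the conclusion depend on which equilibrium the users play?*

We answer both by fixing the desired transaction rates first and comparing every other outcome with them. Within the model of [1], restated in Sections III–VI, we obtain the following.

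- *A welfare bound for all mechanisms:* Fees and taxes cancel in the social welfare. One tangent line bounds what remains, whether or not the users are in equilibrium.
- *A direct test for the users' equilibrium:* Two conditions per user make a prescribed vector of rates the only pure-strategy Nash equilibrium. The same sign comparison gives existence and uniqueness.
- *The full optimality theorem:* The mechanism of [1] passes this test at the welfare-maximizing rates. This covers both parameter cases and every tax vector allowed in [1, Theorem 3].

We use no lemma of [1]. The only outside results are textbook facts about the M/M/1 queue and Little's law.

Section II discusses earlier work, and Section III sets up the model. Sections IV, V, and VI treat the miners, the users, and the protocol designer. Section VII compares the two derivations and gives an example, and Section VIII concludes. The Appendix contains the complete proofs.

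## II. Literature Review

The theorem comes from the literature on blockchain fees, while our tools come from the literature on congestion pricing.

### A. Transaction Fees and Storage Costs in Blockchain

Huberman *et al.* [2] and Easley *et al.* [3] studied fees as payments for shorter waiting times. Liu *et al.* [4] found that equilibrium fees generally fail to cover storage costs, and proposed the FWT mechanism in [1]. A later paper [5] treated heterogeneous miners with a different mechanism based on transaction expiration.

The model, the mechanism, and the optimality statement below are all due to [1], and our references to its numbering follow the March 2021 arXiv version. We know of no proof of the theorem other than its authors'. Their detailed proofs are in a separate online appendix that we have not seen, so we compare our argument with the derivation laid out in the main text of [1].

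### B. Pricing and Equilibria in Congested Systems

Charging users for the delay they cause is Pigou's principle. Naor [6] and Edelson and Hildebrand [7] applied tolls to queues, and Mendelson and Whang [8] did so for priority queues. Li *et al.* [9] recently proved a marginal-cost pricing result for routing with priority lanes. Choosing tolls to induce a prescribed flow is also a familiar approach; see Bhaskar *et al.* [10].

Orda *et al.* [11] proved that routing games on parallel links have a unique equilibrium by using marginal costs that increase in both a user's own flow and the total flow. Our uniqueness argument is a one-queue version of their idea. Our contribution is to show that the high fee of the optimal FWT mechanism is strictly dominated, after which these classical ideas prove the whole theorem.

## III. System Model

This section recalls the setting of [1]. Throughout, $M,N_H,N_L\ge1$, $N=N_H+N_L$, $\mu,\gamma,\bar s>0$, $C_s\ge0$, and $R_H\ge R_L$.

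### A. Blockchain Operation

Users send transactions to a common pool. Transaction sizes are i.i.d. with mean $\bar s$. Blocks arrive as a Poisson process of rate $\mu$, propagate instantly, and hold at most one transaction. Miner $m$ finds a given block with probability $\alpha_m>0$, where $\sum_m\alpha_m=1$. The finder collects the fee, which is the transaction's size times its fee-per-byte. Each of the $M$ miners pays $C_s$ per stored byte.

### B. FWT Mechanism

A mechanism has two parts:

1. *Fee choices* $\boldsymbol\rho=(\overline\rho,\underline\rho)$ with $\overline\rho>\underline\rho\ge0$.
2. *Waiting taxes* $\boldsymbol P=(P_{HH},P_{HL},P_{LH},P_{LL})\in\mathbb R^4$. For each of his included transactions, user $n$ pays every other user $l$ the amount $p_{nl}$, which is the entry of $\boldsymbol P$ indexed by their types.

Depending on his type, user $n$'s total tax per transaction $q_n$ is

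$$q_H=(N_H-1)P_{HH}+N_LP_{HL}\quad\text{or}\quad q_L=N_HP_{LH}+(N_L-1)P_{LL}.\tag{1}$$

Every pair $(q_H,q_L)$ can be realized: take $P_{HH}=P_{HL}=q_H/(N-1)$ and $P_{LH}=P_{LL}=q_L/(N-1)$.

### C. Three-stage Stackelberg Game

The designer announces $(\boldsymbol\rho,\boldsymbol P)$ in Stage I, users choose transaction rates in Stage II, and miners fill blocks in Stage III. The social welfare $sw$ is the total long-run expected payoff per unit time of all users and miners.

## IV. Stage III: Transaction Selection of Miners

We begin with the miners, whose behavior determines the queue that the users face.

### A. Model of Transaction Selection

As in [1], miners maximize their payoffs one block at a time and may revise their selections whenever the pool changes. Each miner selects either nothing or the *candidate*, a pending transaction with the highest fee-per-byte. In [1], ties go to the oldest transaction. Our proof allows any tie-breaking rule based only on generation times and sizes.

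Suppose the candidate has size $s$ and fee-per-byte $\rho$, and let $y_j\in\{0,1\}$ indicate whether miner $j$ selects it. Miner $m$'s payoff is

$$v_m=\alpha_m y_m s\rho-sC_s\sum_j\alpha_jy_j.\tag{2}$$

### B. Nash Equilibrium Analysis

**Lemma 1** (Miners' Equilibrium). *Whatever the other miners do, it is optimal for a miner to select the candidate exactly when $\rho\ge C_s$.*

From now on miners follow this rule. In particular, as in [1], they accept when indifferent.

## V. Stage II: Transaction Generation of Users

We first write down the users' game. We then give conditions under which it has a prescribed outcome.

### A. Model of Transaction Generation

User $n$ generates high-fee and low-fee transactions as Poisson processes whose rates he chooses subject to

$$\lambda_{n1},\lambda_{n2}\ge0,\qquad x_n:=\lambda_{n1}+\lambda_{n2}\le\mu/N.$$

These processes, the sizes, and the blocks are mutually independent. Put $X_1=\sum_n\lambda_{n1}$ and $X=\sum_nx_n$, so that $X_1\le X\le\mu$.

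When a transaction of user $n$ is included, he gains $R_n\in\{R_H,R_L\}$, according to his type, and pays the fee and the tax $q_n$. We write $h_n=R_n-q_n$. Each pending transaction costs its sender $\gamma$ per unit time. The payoff $u_n$ is the user's long-run expected net gain per unit time, including the taxes he receives.

An *equilibrium* means a pure-strategy Nash equilibrium of this game, which is Game 2 of [1]. Thus a user takes the other users' rates as given and accounts for the effect of his own rates on his own waiting times, as in the tax formula [1, (26)].

### B. Nash Equilibrium Analysis

*1) Payoffs:* Let $c=M\bar sC_s$ and define

$$W(\boldsymbol x)=\sum_n(R_n-c)x_n-\frac{\gamma X}{\mu-X}.\tag{3}$$

Here and below, a positive number divided by zero is $+\infty$, and a term multiplied by a zero rate is zero.

**Lemma 2** (Payoffs and Welfare). *For every mechanism and all feasible rates, $sw\le W(\boldsymbol x)$. If $\underline\rho\ge C_s$, then $sw=W(\boldsymbol x)$ and*

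$$u_n=\lambda_{n1}\Big(h_n-\bar s\overline\rho-\frac{\gamma}{\mu-X_1}\Big)+\lambda_{n2}\Big(h_n-\bar s\underline\rho-\frac{\gamma\mu}{(\mu-X_1)(\mu-X)}\Big)+\sum_{l\ne n}p_{ln}x_l.\tag{4}$$

The waiting times in (4) are the standard ones for a priority queue and also appear in [1, Lemma 1]. Appendix B derives them.

*2) Users' equilibrium:* If nobody pays the high fee, user $n$'s waiting cost is $\gamma x_n/(\mu-X)$. Its derivative in his own rate is $\phi(x_n,X)$, where

$$\phi(x,X)=\frac{\gamma}{\mu-X}+\frac{\gamma x}{(\mu-X)^2},\qquad x\ge0,\quad 0\le X<\mu.\tag{5}$$

This marginal cost is strictly increasing in each argument.

**Proposition 1** (Users' Equilibrium at a Target). *Let $\boldsymbol g\in[0,\mu/N]^N$ have sum $G<\mu$. Suppose that $\underline\rho\ge C_s$ and that, for every user $n$,*

- *(a) $h_n-\bar s\overline\rho\le\gamma/\mu$;*
- *(b) $h_n-\bar s\underline\rho\le\phi(g_n,G)$, with equality if $g_n>0$.*

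*Then the profile in which each user $n$ plays $(\lambda_{n1},\lambda_{n2})=(0,g_n)$ is an equilibrium, and there is no other.*

Condition (a) says that a high-fee transaction brings no gain even in an empty pool. Condition (b) says that no user gains at the margin by moving away from his target rate.

## VI. Stage I: Optimal Mechanism of the Protocol Designer

We now state the designer's problem, identify the best target, and apply Proposition 1 to it.

### A. Mechanism Design Problem

The *sufficient fee condition* requires each active user to pay, on average, the storage costs of all miners:

$$\frac{\lambda_{n1}\overline\rho+\lambda_{n2}\underline\rho}{x_n}\ge MC_s\quad\text{whenever }x_n>0.\tag{6}$$

The designer chooses $(\boldsymbol\rho,\boldsymbol P)$ to maximize $sw$ at the resulting equilibrium, subject to (6). This is Problem (24) of [1]. The *unconstrained social optimum* is the value of the same problem without (6).

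When a mechanism has several equilibria, [1] selects the Pareto-dominant symmetric one. Our results hold under this or any other selection.

### B. Optimal Solution

*1) Target rates:* Following [1], we distinguish two cases.

**Case 1:** $R_H\le c+\gamma/\mu$. Set $g_H=g_L=0$.

**Case 2:** $R_H>c+\gamma/\mu$. Set

$$g_H=\min\Big\{\frac\mu N,\ \frac1{N_H}\Big(\mu-\sqrt{\frac{\gamma\mu}{R_H-c}}\Big)\Big\},\tag{7}$$

$$g_L=\begin{cases}0,&\text{if }R_L\le c+\dfrac{\gamma N^2}{N_L^2\mu},\\[2mm] \dfrac\mu N-\dfrac1{N_L}\sqrt{\dfrac{\gamma\mu}{R_L-c}},&\text{otherwise.}\end{cases}\tag{8}$$

These are $g_1$ and $g_2$ of [1, (27)–(28)]. In either case, let $g_n$ be the rate for user $n$'s type, and put

$$G=N_Hg_H+N_Lg_L,\qquad \tau=\phi(G,G)=\frac{\gamma\mu}{(\mu-G)^2}.$$

**Proposition 2** (Welfare-Maximizing Rates). *The vector $\boldsymbol g$ lies in $[0,\mu/N]^N$, has $G<\mu$, and maximizes $W$ on $[0,\mu/N]^N$. In Case 2, moreover, $\tau\le R_H-c$.*

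The number $\tau$ is the marginal waiting cost of someone who owns all the traffic. The target admits transactions in decreasing order of utility until their value net of storage no longer exceeds $\tau$.

*2) Optimal mechanism:* The next theorem contains [1, Theorem 3 and Proposition 2] and adds uniqueness of the users' equilibrium.

**Theorem 1** (Optimal FWT Mechanism). *In the model of Sections III–V, let $\underline\rho^*=MC_s$, and choose $\overline\rho^*$ and any $\boldsymbol P^*$ whose totals (1) are as follows.*

- *In Case 1,*
$$\overline\rho^*=MC_s+\frac{\gamma}{\bar s\mu},\qquad q_H=q_L=0.$$
- *In Case 2,*
$$\overline\rho^*=\frac{R_H}{\bar s}-\frac{\gamma}{\bar s\mu},\qquad q_T=R_T-c-\phi(g_T,G)\quad\text{for }T\in\{H,L\}.\tag{9}$$

*Then:*

1. *The users have exactly one pure-strategy equilibrium. In it, each user $n$ plays $(0,g_n)$, and the sufficient fee condition (6) holds.*
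2. *Its social welfare is $W(\boldsymbol g)$. No mechanism yields more, under any feasible choice of the users' rates.*

*Consequently, $(\boldsymbol\rho^*,\boldsymbol P^*)$ solves the designer's problem and attains the unconstrained social optimum.*

Since $\phi(g_T,G)=\gamma(\mu-G+g_T)/(\mu-G)^2$, the tax conditions in (9) are exactly [1, (26a)–(26b)]. Those of Case 1 are [1, (25a)–(25b)].

*3) Meaning of the waiting tax:* In Case 2, (9) rearranges to

$$q_n=\frac{\gamma(G-g_n)}{(\mu-G)^2}+(R_n-c-\tau).$$

The first term is the marginal waiting cost that user $n$ imposes on the others. By (12) in the Appendix, the second term vanishes unless his target is $0$ or $\mu/N$.

## VII. Evaluation

We record what the new argument saves and then illustrate it on a small instance.

### A. Comparison with the Original Derivation

| Task | Derivation in [1] | This paper |
|---|---|---|
| Users' rates | Reorder the types by net utility and solve three regimes in radicals, [1, (16)–(19)] | Compare $\phi(x_n,X)$ with $\phi(g_n,G)$ |
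| Users' fee choice | Substitute those solutions into a threshold, [1, Theorem 2 and (20)] | Deleting high-fee transactions always helps |
| Several equilibria | Assume symmetry and select by Pareto dominance | The same comparison gives uniqueness |

The closed forms of [1] also describe equilibria under non-optimal mechanisms. We do not reprove them, because Theorem 1 does not need them.

### B. A Worked Example

Take $N_H=N_L=2$, $\mu=8$, $\gamma=2$, $c=1$, $R_H=10$, and $R_L=5$. Then $g_H=2$, $g_L=1$, $G=6$, and $\tau=4$. The total taxes are $q_H=7$ and $q_L=5/2$. The mean high fee is $39/4$, which exceeds both net utilities.

Suppose one user sends low-fee transactions at rate $x\in[0,2]$ while the others keep their targets. Apart from taxes received, he earns $2x-2x/(4-x)$ if he is of type $H$, and $3x/2-2x/(3-x)$ if he is of type $L$. These functions peak at $x=2$ and $x=1$, as predicted. The social welfare is $38$.

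## VIII. Conclusion

In the model of Liu *et al.*, the optimality of the FWT mechanism can be proved without computing equilibria for general fees and taxes. A tangent line bounds the welfare, the high fee is dominated, and an increasing marginal cost forces every user to his target rate. The proof covers the original parameter range and shows that the optimal mechanism leaves the users a single pure-strategy equilibrium. Blocks with several transactions lead to a different queue and are outside this analysis.

## Appendix: Proofs

We use two standard facts.

- *M/M/1 queue* [12]. With arrival rate $z\le\mu$ and service rate $\mu$, the system is almost surely empty at arbitrarily late times. The long-run mean number in the system is $z/(\mu-z)$, which is infinite if $z=\mu$.
- *Little's law* [13]. The waiting time accumulated per unit time by a class of customers equals the long-run mean number of that class in the system.

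### A. Proof of Lemma 1

The coefficient of $y_m$ in (2) is $\alpha_ms(\rho-C_s)$, regardless of the other miners' choices. ∎

### B. Proof of Lemma 2

If a fee-per-byte below $C_s$ is used at a positive rate, those transactions wait forever and $sw=-\infty$. Assume this does not happen, as is automatic when $\underline\rho\ge C_s$.

Each block then removes one transaction from a nonempty pool, and removes a high-fee one whenever possible. So the pool size and the number of pending high-fee transactions are M/M/1 queue lengths with arrival rates $X$ and $X_1$. Hence every transaction is eventually included. The waiting time accumulated per unit time is $X/(\mu-X)$ in total and $X_1/(\mu-X_1)$ at the high fee. If the low fee is used, it accounts for the difference

$$\frac{X}{\mu-X}-\frac{X_1}{\mu-X_1}=\frac{\mu(X-X_1)}{(\mu-X_1)(\mu-X)}.$$

Within a fee level, each transaction belongs to user $n$ with probability proportional to his rate, independently of all generation times, sizes, and blocks. Miners ignore ownership. User $n$ therefore bears the fraction $\lambda_{n1}/X_1$ of the high-fee waiting time and the fraction $\lambda_{n2}/(X-X_1)$ of the low-fee waiting time, whenever that level is used. Adding his utility, fees, and taxes gives (4).

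In the sum of all payoffs, fees and taxes cancel. What remains is the utility $\sum_nR_nx_n$, less the storage cost $cX$ and the waiting cost $\gamma X/(\mu-X)$. This is $W(\boldsymbol x)$. ∎

### C. Proof of Proposition 1

*The high fee is dominated.* Suppose $\lambda_{n1}>0$. Then $X_1>0$, so the first term of (4) is negative by (a). Replace $\lambda_{n1}$ by $0$ and keep $\lambda_{n2}$. The first term becomes zero. Both $X_1$ and $X$ strictly decrease, so the second term is finite and no smaller than before. The third term is unchanged, and thus $u_n$ strictly increases.

It therefore suffices to consider profiles and deviations that use only the low fee. For these, every payoff is $-\infty$ if $X=\mu$, and otherwise

$$\frac{\partial u_n}{\partial x_n}=h_n-\bar s\underline\rho-\phi(x_n,X).$$

Condition (b) and the monotonicity of $\phi$ give, for $X<\mu$,

$$x_n>g_n,\ X\ge G\quad\Longrightarrow\quad\partial u_n/\partial x_n<0,\tag{10}$$

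$$x_n<g_n,\ X\le G\quad\Longrightarrow\quad\partial u_n/\partial x_n>0.\tag{11}$$

For (11), note that $x_n<g_n$ forces $g_n>0$, so (b) is an equality.

*The target is an equilibrium.* If only user $n$ departs from $\boldsymbol g$, then $X-G=x_n-g_n$. By (10) and (11), his payoff increases up to $g_n$ and decreases after it.

*No other profile is an equilibrium.* Let $\boldsymbol x\ne\boldsymbol g$.

- If $X<G$, some user has $x_n<g_n\le\mu/N$. By (11), he gains by raising his rate slightly.
- If $G\le X<\mu$, some user has $x_n>g_n\ge0$. By (10), he gains by lowering his rate slightly.
- If $X=\mu$, any user obtains a finite payoff by sending nothing. ∎

### D. Proof of Proposition 2

We first check that $\boldsymbol g$ is feasible, that $G<\mu$, and that for every $n$

$$R_n-c>\tau\ \Rightarrow\ g_n=\mu/N,\qquad R_n-c<\tau\ \Rightarrow\ g_n=0.\tag{12}$$

In Case 1 this holds because $\boldsymbol g=\boldsymbol 0$ and $R_n-c\le\gamma/\mu=\tau$.

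In Case 2, put $e=N_L\mu/N$ and $d_T=\sqrt{\gamma\mu/(R_T-c)}$, with $d_L=\infty$ if $R_L\le c$. Then $0<d_H<\mu$ and $d_H\le d_L$, and (7)–(8) read

$$N_Hg_H=\mu-\max\{d_H,e\},\qquad N_Lg_L=\max\{e-d_L,0\}.$$

Both rates therefore lie in $[0,\mu/N]$, and we can read off the following table.

| Position of $e$ | $\mu-G$ | Type $H$ | Type $L$ |
|---|---|---|---|
| $e\le d_H$ | $d_H$ | $R_H-c=\tau$ | $g_L=0$ |
| $d_H<e<d_L$ | $e$ | $g_H=\mu/N$ | $g_L=0$ |
| $d_L\le e$ | $d_L$ | $g_H=\mu/N$ | $R_L-c=\tau$ |

In every row $d_H\le\mu-G\le d_L$. Hence $G<\mu$ and $R_L-c\le\tau\le R_H-c$. Together with the last two columns, this proves (12).

In both cases, the convex function $X\mapsto\gamma X/(\mu-X)$ lies above its tangent at $G$, whose slope is $\tau$. For every $\boldsymbol x\in[0,\mu/N]^N$ we get

$$W(\boldsymbol x)-W(\boldsymbol g)\le\sum_n(R_n-c-\tau)(x_n-g_n)\le0,$$

since each summand is nonpositive by (12). ∎

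### E. Proof of Theorem 1

In both cases $\overline\rho^*>\underline\rho^*\ge C_s$ and $\bar s\underline\rho^*=c$. By Proposition 2, $\boldsymbol g$ is an admissible target for Proposition 1. We check conditions (a) and (b).

In Case 1, $h_n-c=R_n-c\le\gamma/\mu=\phi(0,0)$ and $g_n=0$. This is (b), and it implies (a) because $\bar s\overline\rho^*>c$.

In Case 2, (9) says that $h_n-c=\phi(g_n,G)$, which is (b). Since $g_n\le G$, Proposition 2 gives

$$h_n\le c+\phi(G,G)=c+\tau\le R_H=\bar s\overline\rho^*+\gamma/\mu,$$

which is (a).

By Proposition 1, the unique equilibrium has each user $n$ playing $(0,g_n)$. Every transaction then pays $MC_s$ per byte, so (6) holds. By Lemma 2, the welfare is $W(\boldsymbol g)$. For any mechanism and any feasible rates, Lemma 2 and Proposition 2 give

$$sw\le W(\boldsymbol x)\le W(\boldsymbol g).$$

Thus $(\boldsymbol\rho^*,\boldsymbol P^*)$ is optimal both with and without the constraint (6). ∎
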